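# INFINITELY LONG NEURAL ODEs: CONVERGENCE TO MEAN-FIELD CHAOS AT HIGH GAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A wide Neural ODE with shared weights is a Gaussian process whose kernel solves a nonlinear equation in two time variables. We determine the long-horizon behavior of this kernel for tanh-like activations, provided the input variance exceeds a threshold depending only on the activation. The hidden state becomes self-similar. In logarithmic time it converges to the infinite-gain chaotic state predicted by Sompolinsky, Crisanti and Sommers (SCS) for random recurrent networks. At horizon $T$, the kernel between unit inputs that are neither parallel nor orthogonal has size $T^{-\gamma+o(1)}$, with the universal exponent $\gamma=2-2/\sqrt{\pi-2}$. We also obtain the exact growth constant of input gradients. The same method applies to the SCS network itself: for each positive initial variance and every sufficiently large gain, including infinite gain, its noiseless mean-field dynamics converges to the decaying stationary solution. All results concern the infinite-width equations.

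## 1 INTRODUCTION

Wide Neural ODEs (Chen et al., 2018) are Gaussian processes at initialization. Anonymous (n.d.), the starting point of this work, establishes this neural network and Gaussian process (NNGP) correspondence for the model

$$\boldsymbol o(\boldsymbol x)=\boldsymbol V\phi(\boldsymbol h(T)),\qquad \dot{\boldsymbol h}=\boldsymbol W\phi(\boldsymbol h),\qquad \boldsymbol h(0)=\boldsymbol U\boldsymbol x.\tag{1}$$

That paper shows that independent weights give a shallow kernel, whereas shared weights give a kernel that evolves with the horizon $T$. It anticipates an instability for large $T$ and suggests avoiding it by shrinking the weights. What the instability does to the kernel is left open.

The difficulty is that weight sharing couples every layer to all earlier layers. The scalar recursions of ordinary signal propagation are replaced by a nonlocal wave equation. The same type of equation governs the random recurrent network of Sompolinsky et al. (1988), whose theory of chaos starts from the assumption that the solution becomes stationary. We resolve both long-time problems at high gain. Our contributions are the following:

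- For the sign nonlinearity, we prove convergence to the SCS state from the actual initial condition, which is far from that state. The proof uses no small parameter (Proposition 4.1 and Theorem 4.2).
- For tanh-like Neural ODEs with large input variance, we find the self-similar limit, the exponent at which inputs decorrelate, and the constant governing gradient growth. None of these depends on the activation (Theorem 4.4).
- For the SCS network with a tanh-like activation and a given positive initial variance, we prove convergence to the decaying stationary solution at every sufficiently large fixed gain (Theorem 4.6).

## 2 RELATED WORKS

**Neural ODE kernels and signal propagation**: Two-time kernels for weight-tied residual networks appear in Yang (2019), Muça Cirone et al. (2023) and Anonymous (n.d.). Gao et al. (2025) use them to analyze training. These works fix the horizon. Seleznova (2026) treats growing depth for linear recurrences. For bias-free tanh ResNets of depth $L$ with *independent* weights, Yang & Schoenholz (2017) find correlations of size $L^{2/\pi-1+o(1)}$ and gradients of size $e^{\Theta(\sqrt L)}$. Theorem 4.4 gives the shared-weight counterparts in continuous depth.

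**Dynamical mean-field theory**: The stationary solutions, the infinite-gain variance $2-4/\pi$, and the logarithmic divergence of the Lyapunov exponent that underlies Theorem 4.4(iii) are due to Sompolinsky et al. (1988) and Crisanti & Sompolinsky (2018). They single out the decaying solution from a continuum of stationary ones by a fluctuation analysis. Recent studies build on that state (Clark, 2026; Yadav et al., 2026). Rigorous mean-field limits on bounded time intervals go back to Ben Arous & Guionnet (1995); see Touboul (2026) for a survey. Stationary limits have been proved for related spherical models at high temperature (Auffinger & Biswas, 2026). We know of no published proof that the noiseless high-gain dynamics reaches the SCS state.

**Comparison methods**: We use three classical ideas: comparing fronts at equal height (Kolmogorov et al., 1937), measuring distance by multiplicative bounds (Thompson, 1963), and deducing asymptotics from a Liouville theorem (as in Merle & Zaag, 1998). The new ingredient is a maximum principle for the two-time equation.

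## 3 PRELIMINARY AND OVERVIEW OF RESULTS

We call $\phi$ a **sigmoid** if it is odd, nondecreasing, concave on $[0,\infty)$, and $C^2$ with bounded second derivative, and if $\phi(\infty)=1$. Examples are $\tanh$, $\operatorname{erf}$ and $\frac2\pi\arctan$. For standard Gaussians $\xi,\xi'$ with correlation $x$, let

$$F_{r,r'}(x)=\mathbb E\,\phi(r\xi)\phi(r'\xi'),\qquad f(x)=\mathbb E\operatorname{sign}(\xi)\operatorname{sign}(\xi')=\tfrac2\pi\arcsin x.$$

In (1), let $\boldsymbol W,\boldsymbol V,\boldsymbol U$ have independent centered Gaussian entries with variances $\sigma_w^2/n$, $\sigma_v^2/n$ and $q$. For unit inputs with inner product $c$, the hidden covariance in the limit $n\to\infty$ solves

$$C_c(T,T')=qc+\sigma_w^2\int_0^T\!\!\int_0^{T'}F_{r(u),r(v)}\Big(\frac{C_c(u,v)}{r(u)r(v)}\Big)\,dv\,du,\qquad r(T)^2=C_1(T,T).\tag{2}$$

This is the continuum form of the recursion in Anonymous (n.d., Theorem 4.2). Muça Cirone et al. (2023, Theorem 4.1) show that for $c=1$ it has a unique positive semidefinite solution. Given $r$, it is a Volterra equation with a $C^1$ nonlinearity. The NNGP kernel is

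$$\Sigma_T(c)=\sigma_v^2F_{r(T),r(T)}\big(C_c(T,T)/r(T)^2\big).$$

The SCS network with gain $g$ is $\dot{\boldsymbol h}=-\boldsymbol h+\boldsymbol W\phi(g\boldsymbol h)$, with $\sigma_w=1$ and independent $\mathcal N(0,q)$ initial coordinates. Its mean-field equation is

$$\Delta(T,T')=qe^{-T-T'}+\int_0^T\!\!\int_0^{T'}e^{u-T+v-T'}F_{g\varrho(u),g\varrho(v)}\Big(\frac{\Delta(u,v)}{\varrho(u)\varrho(v)}\Big)\,dv\,du,\tag{3}$$

where $\varrho(T)^2=\Delta(T,T)$. For $g=\infty$ we replace $F$ by $f$. A solution of (3) always means a continuous positive semidefinite one.

Set $G(x)=\int_0^xf$ and

$$a_*=\sqrt{2-4/\pi}\approx0.8525,\qquad v_*=\sqrt{4/\pi-1},\qquad X(x)=\sqrt{a_*^2x^2-2G(x)}.$$

Since $G(x)/x^2$ increases strictly to $G(1)=a_*^2/2$, we have $X>0$ on $(0,1)$. The **SCS profile** $\rho_*$ is defined by $\int_{\rho_*(\tau)}^1dx/X(x)=|\tau|$. It satisfies

$$\rho_*''=a_*^2\rho_*-f(\rho_*),\qquad \rho_*(0)=1,\qquad\rho_*(\pm\infty)=0.$$

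**Theorem 3.1** (Informal version of Theorem 4.4). *For a sigmoid and large $q$, the hidden state of the wide Neural ODE grows like $a_*\sigma_wT$. Its direction decorrelates in logarithmic time according to $\rho_*$.*

**Theorem 3.2** (Informal version of Theorem 4.6). *For a sigmoid, $q>0$ and large enough $g$, the solution of (3) converges to a stationary covariance that decays at infinite lag.*

## 4 MAIN RESULTS

### 4.1 A COMMON FORM FOR BOTH EQUATIONS

For a continuous function $a$, write $E(s,t)=\exp(-\int_s^ta)$.

**Definition 4.1.** *A **flow** consists of $a$ and a continuous positive semidefinite kernel $\Phi:[0,\infty)^2\to[0,1]$ such that*

$$\rho(t,s):=E(0,t)E(0,s)+\int_0^t\!\!\int_0^sE(u,t)E(v,s)\Phi(u,v)\,dv\,du\tag{4}$$

*satisfies $\rho(t,t)=1$. Its **defect** is the function $|\Phi-f(\rho)|$, and it is **exact** if the defect vanishes. An **ancient flow** is an exact flow on $(-\infty,0]$ with $a\ge1/3$; here the first term of (4) is dropped and all integrals start at $-\infty$.*

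Both (2) with $c=1$ and (3) are flows. In each case $\rho$ is the correlation and $\Phi=F(\rho)$, after the time change

$$\text{for (2): }\ dt=\frac{\sigma_w\,dT}{r},\quad a=\frac{d\log r}{dt};\qquad\quad\text{for (3): }\ dt=\frac{dT}{\varrho},\quad a=\varrho+\frac{d\log\varrho}{dt}.\tag{5}$$

Indeed, neither covariance can have a first zero, so $\Phi\ge0$. The new time is unbounded because $r\le\sqrt q+\sigma_wT$ and $\varrho\le\max(1,\sqrt q)$.

Our main object is

$$P(t,s)=\int_0^sE(v,s)\Phi(t,v)\,dv=(\partial_t+a(t))\rho(t,s).$$

We follow the curve $s\mapsto(\rho,P)$, $s\le t$, as $t$ increases. For the **stationary flow**, given by $a=a_*$ and $\rho=\rho_*(t-s)$, this curve is the graph of $\Pi(x):=a_*x-X(x)$.

### 4.2 CONVERGENCE OF EXACT FLOWS

The first step confines the curve by an explicit barrier. It is proved in Appendix B.

**Proposition 4.1.** *Every exact flow on $[0,\infty)$ satisfies, for all $s\le t$,*

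$$a(t)\le\bar a:=\frac{\sqrt3}2,\qquad P(t,s)\le\bar m\,f(\rho(t,s)),\qquad\bar m:=\frac{\pi}{2\sqrt3}.\tag{6}$$

The second step is a Liouville theorem, proved in Appendices C and D.

**Theorem 4.2.** *The only ancient flow satisfying (6) is the stationary flow. Consequently, every exact flow on $[0,\infty)$ satisfies $a(t)\to a_*$ and $\rho(t+\tau,t)\to\rho_*(\tau)$, locally uniformly in $\tau$.*

The proof squeezes the curve between the graphs of $\Pi/c$ and $c\Pi$. Neither graph is a barrier on its own, because past values of $a$ act with the unfavorable sign. However, each graph supplies exactly the bound on those values that the other one needs.

### 4.3 STABILITY

The next result passes from the sign function to sigmoids. It is proved in Appendix E.

**Theorem 4.3.** *There are absolute constants $\varepsilon_0\in(0,0.03]$, $L$ and $t_*$ such that flows with defect at most $\varepsilon_0$ have the following properties.*

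*(i) For $t\ge t_*$, we have $0.84\le a(t)\le\bar a$, and $\rho(t,s)\le0.1$ for all $s\le t-L$.*

*(ii) Consider a sequence of such flows and times $t_j\to\infty$. Suppose their defects at $(t_j+\cdot,t_j+\cdot)$ tend to zero locally uniformly. Then the flows shifted by $t_j$ converge locally uniformly to the stationary flow. Moreover, for any $\tau_j\downarrow0$,*

$$\sqrt{1-\rho_j(t_j,t_j-\tau_j)^2}\big/\tau_j\to v_*.$$

### 4.4 THE NEURAL ODE KERNEL AT LONG HORIZON

**Theorem 4.4.** *For every sigmoid $\phi$ there is $q_\phi<\infty$ such that, for all $q\ge q_\phi$ and $\sigma_w,\sigma_v>0$, the following hold as $T\to\infty$.*

*(i) For every $\lambda>0$,*

$$\frac{C_1(T,\lambda T)}{\sigma_w^2T^2}\to a_*^2\,\lambda\,\rho_*\Big(\frac{\log\lambda}{a_*}\Big).$$

*(ii) We have $\Sigma_T(1)\to\sigma_v^2$. For $0<|c|<1$,*

$$|\Sigma_T(c)|=T^{-\gamma+o(1)},\qquad\gamma=2-\frac2{\sqrt{\pi-2}}\approx0.128.$$

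*(iii) The slope on the diagonal satisfies*

$$\frac{\log\Sigma_T'(1)}{\log^2T}\to\sqrt{\frac{2}{(\pi-2)(4-\pi)}}\approx1.429.$$

The proof is in Appendix F.

**Remark 4.5.** *Under these assumptions, fix unit training and test inputs with no equal or antipodal pair. The Gram matrix tends to $\sigma_v^2\boldsymbol I$, so strict positive definiteness survives the limit. The posterior mean at a test point is $O(T^{-\gamma+o(1)})$, so predictions fade, though slowly. The mean squared spherical gradient of the Gaussian process is $(n_{in}-1)\Sigma_T'(1)$, where $n_{in}$ is the input dimension, and (iii) gives its growth.*

### 4.5 THE SCS NETWORK AT HIGH GAIN

At a fixed finite gain the defect does not tend to zero. A linearized Liouville theorem, proved in Appendix G, nevertheless gives exact convergence.

**Theorem 4.6.** *For every sigmoid $\phi$ and $q>0$ there is $g_0<\infty$ with the following property. For each $g\in[g_0,\infty]$ there is an even function $\Delta_g$ such that every solution of (3) satisfies*

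$$\Delta(T+\tau,T)\to\Delta_g(\tau)\qquad(T\to\infty),$$

*locally uniformly in $\tau$. With $\varrho_g^2=\Delta_g(0)>0$, the limit is the decaying SCS solution:*

$$\Delta_g''=\Delta_g-F_{g\varrho_g,g\varrho_g}(\Delta_g/\varrho_g^2),\qquad\Delta_g(\pm\infty)=0,\qquad\varrho_g^2=2\int_0^1F_{g\varrho_g,g\varrho_g}(x)\,dx.$$

*In particular, $\Delta_\infty(\tau)=a_*^2\rho_*(\tau/a_*)$.*

## 5 CONCLUSION

At high gain, the long-horizon behavior of a wide sigmoid Neural ODE and the long-time behavior of the SCS network are governed by one equation. We proved that its solutions converge to the SCS state, and derived universal laws for the NNGP kernel. Three questions remain open here: Neural ODEs with small input variance, SCS networks at intermediate gain, and horizons that grow with the width. The thresholds $q_\phi$ and $g_0$ come from compactness and are not explicit.

## REFERENCES

Anonymous. Infinitely deep residual networks: Unveiling wide Neural ODEs as Gaussian processes. Manuscript, n.d.

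A. Auffinger and R. Biswas. Langevin dynamics of non-reciprocally coupled spherical spin glasses. arXiv:2610.38230, 2026.

G. Ben Arous and A. Guionnet. Large deviations for Langevin spin glass dynamics. *Probab. Theory Related Fields*, 102, 1995.

R. T. Q. Chen, Y. Rubanova, J. Bettencourt and D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.

D. G. Clark. Lyapunov spectrum of random neural networks. arXiv:2610.12426, 2026.

A. Crisanti and H. Sompolinsky. Path integral approach to random neural networks. *Phys. Rev. E*, 98:062120, 2018.

T. Gao, S. Sun, H. Liu and H. Gao. Global convergence in Neural ODEs: Impact of activation functions. arXiv:2509.22436, 2025.

A. Kolmogorov, I. Petrovskii and N. Piskunov. A study of the diffusion equation with increase in the amount of substance. *Bull. Moscow Univ. Math. Mech.*, 1, 1937.

F. Merle and H. Zaag. Optimal estimates for blowup rate and behavior for nonlinear heat equations. *Comm. Pure Appl. Math.*, 51, 1998.

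N. Muça Cirone, M. Lemercier and C. Salvi. Neural signature kernels as infinite-width-depth-limits of controlled ResNets. *ICML*, 2023.

M. Seleznova. How long does infinite width last? Signal propagation in long-range linear recurrences. arXiv:2605.05113, 2026.

H. Sompolinsky, A. Crisanti and H. J. Sommers. Chaos in random neural networks. *Phys. Rev. Lett.*, 61:259–262, 1988.

A. C. Thompson. On certain contraction mappings in a partially ordered vector space. *Proc. Amer. Math. Soc.*, 14, 1963.

J. Touboul. Universality in randomly connected neural networks: Old and new on a conjecture of Geman and Hwang. arXiv:2610.38893, 2026.

A. Yadav, V. Shaidurov and J. Kadmon. Predictable mean-field chaos in random recurrent neural networks. arXiv:2606.08805, 2026.

G. Yang. Scaling limits of wide neural networks with weight sharing. arXiv:1902.04760, 2019.

G. Yang and S. Schoenholz. Mean field residual networks: On the edge of chaos. *NeurIPS*, 2017.

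## A USEFUL MATHEMATICAL RESULTS

**Lemma A.1.** *For a sigmoid, $F_{r,r'}(x)$ is jointly $C^1$, odd in $x$, and increasing and convex on $[0,1]$. Moreover:*

*(a) $|F-f|+|r\partial_rF|+|r'\partial_{r'}F|\le\varepsilon_\phi(\min(r,r'))$ for a function $\varepsilon_\phi$ that decreases to $0$.*

*(b) $F'\le\min(f',Cr)$, and $F'/f'\to1$ uniformly as $\min(r,r')\sqrt{1-x^2}\to\infty$.*

*Proof.* Part (a) follows from dominated convergence and the bound $y\phi'(y)\le2(\phi(y)-\phi(y/2))$ for $y>0$.

Let $p_x$ be the density of $(\xi,\xi')$, so that $p_x\le p_x(0,0)=f'(x)/4$. Gaussian integration by parts gives

$$F'=rr'\,\mathbb E\phi'(r\xi)\phi'(r'\xi')=\iint\phi'(y)\phi'(z)\,p_x(y/r,z/r')\,dy\,dz.$$

Since $\phi'$ is bounded and $\int\phi'=2$, this proves (b). Finally, $F''=(rr')^2\mathbb E\phi''(r\xi)\phi''(r'\xi')$. This is nonnegative for $x\ge0$, because $\phi''$ is odd and of one sign on $[0,\infty)$, and $p_x(y,z)\ge p_x(y,-z)$ for $y,z\ge0$. ∎

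**Lemma A.2.** *Let $k(\vartheta)=\tan\vartheta/\vartheta$ on $(0,\pi/2)$.*

*(a) $k(u\vartheta)-1\le u^2(k(\vartheta)-1)$ for $0<u\le1$, and $1-1/k(\vartheta)\ge\vartheta^2/3$.*

*(b) $k(\vartheta)-2/(\pi\cos\vartheta)$ increases strictly to $4/\pi^2$.*

*(c) $k(\vartheta/2)-1\ge\frac14(1-1/k(\vartheta))$.*

*Proof.* The partial fraction expansions give

$$k(\vartheta/2)=\frac8{\pi^2}\sum_{j\ge0}\Big(\sum_{n\text{ odd}}n^{-2j-2}\Big)\Big(\frac\vartheta\pi\Big)^{2j},\qquad1-\frac1{k(\vartheta)}=2\sum_{j\ge1}\zeta(2j)\Big(\frac\vartheta\pi\Big)^{2j}.$$

Positivity of the coefficients gives (a). In (c) the quadratic terms agree, and the higher terms compare because $8/\pi^2>\zeta(4)/2$.

The function in (b) is $(\sin\vartheta/\vartheta-2/\pi)/\cos\vartheta$, whose numerator and denominator vanish at $\pi/2$. The quotient of their derivatives is $(1-1/k)/\vartheta^2$, which increases strictly to $4/\pi^2$. The monotone l'Hôpital rule applies. ∎

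**Geometry of flows.** Write $\Phi(t,s)=\langle\Gamma_t,\Gamma_s\rangle$ in a Hilbert space, and take a unit vector $u_0$ orthogonal to every $\Gamma_t$. If $\dot u=\Gamma-au$, then $\rho(t,s)=\langle u_t,u_s\rangle$. Since $\|u_t\|=1$,

$$a(t)=\langle\Gamma_t,u_t\rangle=P(t,t)\in[0,1],\qquad\|\dot u_t\|^2=\Phi(t,t)-a(t)^2\le1.\tag{7}$$

Hence $\vartheta:=\arcsin\rho$ is 1-Lipschitz in each variable. If the defect is at most $0.03$, then for $t\ge1$,

$$a(t)\ge\int_0^1e^{-\tau}(1-\tau)\,d\tau-0.03>1/3.$$

**Compactness.** Along any sequence of flows, $\rho$ and $E$ have locally uniformly convergent subsequences. If the defects tend to zero locally, then $\Phi$, $P$ and $a=P(t,t)$ converge too, and the limit is exact. In particular exact flows exist, as limits of (2) when $q\to\infty$. The same argument applies to shifts by $t_j\to\infty$ of flows with defect at most $0.03$, whose limits are then ancient flows. It also applies to sequences of ancient flows.

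**Identities for exact and ancient flows.** Fix $s\le t$ and put $\tau=t-s$. We write $f=f(\rho)$, $f'=f'(\rho)$, $k=k(\vartheta)=\rho f'/f$ and $m=P/f$. Note that $\rho>0$ by (4), and that $m(t,t)=a(t)$.

A tilde denotes evaluation at $(t,\tilde s)$ with $\tilde s<s$, and $\tilde a=a(\tilde s)$. Define

$$\mathcal I[\tilde w]=\int^sE(\tilde s,s)\,\tilde w\,d\tilde s,\qquad\langle\tilde w\rangle=\mathcal I[\tilde f\tilde w]/P.$$

The second expression is an average with respect to a probability measure. By (4),

$$P_s=f-a(s)P,\qquad(\partial_t+a(t))\rho_s=P_s,\qquad\rho_s(s,s)=0.$$

Suppose now that (6) holds up to time $t$. Since $\bar a\bar m=\pi/4$, we have $P_s\ge(1-\pi/4)f$. Thus **$P$ and $\rho$ increase strictly in $s\le t$**, and $\rho<1$ off the diagonal. Also $(\partial_s+a(s))P^{j+1}\ge(1+j(1-\pi/4))P^jf$, so

$$\big\langle(\tilde P/P)^j\big\rangle\le\frac1{1+j(1-\pi/4)},\qquad j=1,2.\tag{8}$$

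Finally, put

$$Z:=-\frac{\vartheta_t}{\vartheta}=\frac{a(t)\sin\vartheta-P}{\vartheta\cos\vartheta}=a(t)k-f'm.$$

Since $|\vartheta_t|\le1$, we may differentiate under the integral:

$$P_t=-P\langle\tilde Z\rangle,\qquad m_t=m\big(Z-\langle\tilde Z\rangle\big),\qquad a'=1-a^2-a\langle\tilde Z\rangle\big|_{s=t}.\tag{9}$$

At a final time, derivatives in $t$ are taken from the left.

## B PROOF OF PROPOSITION 4.1

Let $\psi(\vartheta)=\sin\vartheta-\frac13\vartheta\cos\vartheta$. Then $\psi(0)=0$, $\psi'(0)=2/3$, $\psi(\pi/2)=1$ and $-\vartheta^3/9\le\psi''<0$. Therefore

$$\tfrac2\pi\vartheta\le\psi\le\tfrac23\vartheta,\qquad0<\eta:=1-\vartheta\psi'/\psi\le\pi\vartheta^4/90.$$

We show that $P<\bar a\psi(\vartheta)$, which implies (6). This holds at $s=0$, where $P=0$. Suppose that equality first occurs at time $t$, at a point $s\in(0,t]$. Then (6) holds up to time $t$. With $\delta=\bar a-a(t)\ge0$,

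$$\tilde Z=\frac{\bar a}3-\delta\tilde k+\frac{\bar a\tilde\psi-\tilde P}{\tilde\vartheta\cos\tilde\vartheta}.\tag{10}$$

**Case $s=t$.** Here $\delta=0$ and $a'(t)\ge0$. By (10), $\tilde Z\ge\bar a/3$, with strict inequality near $\tilde s=0$. Then (9) gives $a'<1-\frac43\bar a^2=0$, a contradiction.

**Case $s<t$.** Here $Z=\bar a/3-\delta k\le\tilde Z$, and

$$0\le\partial_t\log(P/\psi)=(1-\eta)Z-\langle\tilde Z\rangle.$$

So $0\le\langle\tilde Z-Z\rangle\le-\eta Z$. In particular $Z\le0$, that is, $\delta k\ge\bar a/3$. Since $a(t)=P(t,t)\ge P$,

$$-Z\le\frac{P(1-\sin\vartheta)}{\vartheta\cos\vartheta}\le\tfrac23\bar a\cos\vartheta.$$

Using $\vartheta^2\cos\vartheta\le\vartheta^2(\pi/2-\vartheta)\le\pi^3/54$, we obtain

$$\langle\tilde Z-Z\rangle\le\frac{\pi^4}{7290}\,\bar a\vartheta^2<0.014\,\bar a\vartheta^2.\tag{11}$$

For a lower bound, let $u=\tilde\vartheta/\vartheta$ and $x=\tilde P/P$. Lemma A.2(a) gives

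$$\delta(k-\tilde k)\ge\tfrac{\bar a}3(1-u^2)(1-1/k)\ge\tfrac19\bar a\vartheta^2(1-u).$$

Concavity of $\psi$ gives $\bar a\tilde\psi\ge uP$. So the last term of (10), which is nonnegative, is at least $(u-x)_+P/\vartheta$. Moreover $P/\vartheta\ge2\bar a/\pi\ge\bar a\vartheta^2/9$. Adding the two contributions and applying (8),

$$\langle\tilde Z-Z\rangle\ge\frac{\bar a\vartheta^2}9\langle1-x\rangle\ge\frac{\bar a\vartheta^2}9\cdot\frac{4-\pi}{8-\pi}>0.019\,\bar a\vartheta^2.$$

This contradicts (11). ∎

## C PROPERTIES OF THE STATIONARY PROFILE

Let $\kappa=\sqrt{2-6/\pi}\approx0.3002$. As functions of $x=\sin\vartheta$, define

$$m_*=\Pi/f,\qquad S=f-a_*\Pi=X\Pi',\qquad\nu=\frac{S'}{\Pi'}=\frac{f'}{\Pi'}-a_*,\qquad d=\nu\Pi-S.$$

We have $\Pi'(0)=a_*-\kappa$, $\nu(0)=\kappa$, $\Pi(1)=a_*$ and $S(1)=v_*^2$.

**Lemma C.1.** *The following hold on $(0,1)$.*

*(a) $m_*$ decreases from $1/(a_*+\kappa)$ to $a_*$. Hence $a_*m_*<0.74$, $\Pi'>0$ and $d\ge0$.*

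*(b) $0<\nu<a_*/2$.*

*(c) $x\Pi'/\Pi\ge1+\frac56(k-1)$.*

*(d) The function $\Psi_R(x):=f'(x)(a_*x-\Pi(R))-\nu(R)f(x)+a_*d(R)$ has the sign of $x-R$.*

*Proof.* (a) The functions $m_*$ and $m^*=(a_*x+X)/f$ are the two roots $\mu$ of

$$H_\mu(\vartheta):=\tfrac\pi4\big(\mu^2f^2-2a_*\mu xf+2G\big)=\frac{\mu^2}\pi\vartheta^2+B\vartheta\sin\vartheta+\cos\vartheta-1,\qquad B=1-a_*\mu.$$

This function has a double zero at $0$. Its third derivative $(1-3B-B\vartheta\cot\vartheta)\sin\vartheta$ has at most one zero in $(0,\pi/2)$. By Rolle's theorem, $H_\mu$ has at most two zeros in $(0,\pi/2]$, where a double zero at $\pi/2$ counts twice.

For $\mu=a_*$ there is a double zero at $\pi/2$, so $m_*\ne a_*$ in the interior. Since $m_*(0+)=1/(a_*+\kappa)>a_*$, we get $a_*<m_*<m^*$ there. Suppose $m_*$ took a value $\mu$ at two interior points $\vartheta_1<\vartheta_2$. Since $m^*=a_*$ at $\pi/2$, it would take the value $\mu$ in $(\vartheta_2,\pi/2)$, giving a third zero. So $m_*$ is injective, hence decreasing.

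Now $a_*m_*<a_*/(a_*+\kappa)<0.74$, so $S>0$ and $\Pi'>0$. Finally, $S/\Pi=1/m_*-a_*$ is increasing, which says that $d\ge0$.

(b) We have $\nu\ge S/\Pi>0$. Put $Z_*=f'X/f=a_*k-f'm_*$, so that $\nu+a_*=Z_*/(1-a_*m_*)$. Writing $m_*=a_*(1+\delta)$ with $\delta>0$, we must show

$$(k-f')-f'\delta<\tfrac32(1-a_*m_*)=\tfrac32(v_*^2-a_*^2\delta).$$

We use Lemma A.2(b). For $\vartheta\ge\pi/3$, we have $k-f'\le4/\pi^2<0.406<\frac32v_*^2$ and $f'\ge4/\pi>\frac32a_*^2$. For $\vartheta\le\pi/3$, we have $k-f'\le(3\sqrt3-4)/\pi<0.39<\frac32(1-a_*m_*)$.

(c) Since $\Pi(a_*x+X)=2G$ and $2G/(xf)=2-k(\vartheta/2)$,

$$\frac{x\Pi'}{\Pi}-1=\frac{xf-2G}{\Pi X}=\frac{k(\vartheta)\,(k(\vartheta/2)-1)}{m_*Z_*}.$$

The numerator is at least $(k-1)/4$ by Lemma A.2(c). The denominator is at most $m_*a_*(k-f')<0.74\cdot4/\pi^2<0.3$.

(d) The identity $f'X=(\nu+a_*)S$ gives $\Psi_R(R)=0$. Hence

$$-\Psi_R(x)=\big(f'(R)-f'(x)\big)X(R)+a_*f'(x)(R-x)-\nu(R)\big(f(R)-f(x)\big).$$

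For $x>R$ this is negative, by convexity of $f$ and $\nu<a_*$. For $x<R$, integrating $f'(y)\le f'(x)\sqrt{(1-x)/(1-y)}$ gives $f(R)-f(x)\le2f'(x)(R-x)$. The expression is then positive by (b). ∎

## D PROOF OF THEOREM 4.2

Let $\mathcal A$ be the set of ancient flows satisfying (6). It is compact and closed under shifting to an earlier final time. All extrema below are taken over all flows in $\mathcal A$ and all points $s\le t\le0$. When $\tau$ is restricted to a bounded interval, they are attained.

We have $P_s\ge(1-\pi/4)P/\bar m$. Also $P\ge\vartheta^2/C$, because $\vartheta$ is Lipschitz. Therefore $\rho\to0$ as $\tau\to\infty$, uniformly on $\mathcal A$.

### D.1 A LOWER BOUND

Let $\mu=\inf m$ and $\alpha=\inf a\ge1/3$. Whenever $0<m\le a(t)$, the function

$$z(\tilde\vartheta)=(a(t)-m)\tilde k+m(\tilde k-\tilde f')$$

is strictly increasing by Lemma A.2(b). It satisfies $z(\vartheta)=Z$ and $\tilde Z=z(\tilde\vartheta)+\tilde f'\,(m-\tilde m)$.

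We first show that $\mu$ is attained. For $\epsilon>0$, take a minimizer of $m+\epsilon\tau$, and suppose it has $\tau>0$. There $m\le\alpha$, $m_t\le-\epsilon$ and $\tilde m\ge m-\epsilon(s-\tilde s)$. The averaging measure gives mass $E(\tilde s,s)\tilde P/P\le e^{-\alpha(s-\tilde s)}$ to $(-\infty,\tilde s]$, so $\langle s-\tilde s\rangle\le1/\alpha$. By (9),

$$-\epsilon\ge m_t\ge-\epsilon f'm/\alpha\ge-\epsilon f'.$$

Thus $f'(\rho)\ge1$. Since $f'(0)<1$, this bounds $\tau$ independently of $\epsilon$. Letting $\epsilon\to0$ shows that $\mu$ is attained, and hence positive.

At an off-diagonal minimizer of $m$ we would have $\tilde Z<Z$, hence $m_t>0$, which is impossible. So the minimum is on the diagonal, where $a=\mu$, $a'\le0$ and $\tilde Z\le4\mu/\pi^2$. Now (9) gives

$$a^2,\ m^2\ \ge\ \mu^2\ \ge\ \frac{\pi^2}{\pi^2+4}>0.71\qquad\text{everywhere}.\tag{12}$$

Since $\tilde\vartheta/\vartheta=(\tilde P/P)(m/\tilde m)$, the bounds (6), (8) and (12) imply

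$$\big\langle(\tilde\vartheta/\vartheta)^2\big\rangle\le\frac{\pi^2+4}{12}\cdot\frac1{3-\pi/2}<0.81<\frac56.$$

Lemmas A.2(a) and C.1(c) therefore give

$$\langle\tilde k\rangle<\rho\,\Pi'(\rho)/\Pi(\rho)\qquad\text{for }s<t.\tag{13}$$

### D.2 THE COMPARISON IDENTITY

Let $y=P/\Pi(\rho)=m/m_*(\rho)$. This is bounded above and away from zero, and $y(t,t)=a(t)/a_*$.

Fix $(t,s)$ and put $b=y(t,s)$. For $\tilde s<s$, define $R<\rho$ by $\tilde P=b\Pi(R)$. Using $\partial_{\tilde s}\tilde P=\tilde f-\tilde a\tilde P$ and $S'=\nu\Pi'$, we find

$$\tilde f'\,(ba_*\tilde\rho-\tilde P)-(\partial_{\tilde s}+\tilde a)\big[b^2S(R)\big]=b\big[\Psi_R(\tilde\rho)+(b\tilde a-a_*)d(R)\big].$$

Let $\mathcal J=b\,\mathcal I[\Psi_R(\tilde\rho)+(b\tilde a-a_*)d(R)]$. Integrating gives

$$\mathcal I\big[\tilde f'\,(ba_*\tilde\rho-\tilde P)\big]=b^2S(\rho)+\mathcal J.$$

Next, $\Pi y_t=P_t-b\Pi'\rho_t$, where $P_t=-\mathcal I[\tilde f'\,(a(t)\tilde\rho-\tilde P)]$ and $-\rho_t=(a(t)-ba_*)\rho+bX(\rho)$. Since $X\Pi'=S$, we obtain

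$$\Pi(\rho)\,y_t=\big(a(t)-ba_*\big)\,P\Big(\frac{\rho\Pi'}{\Pi}-\langle\tilde k\rangle\Big)-\mathcal J\qquad(s<t).\tag{14}$$

On the diagonal we have $a=ba_*$ and $a_*^2+S(1)=1$, so (9) gives

$$a'(t)=1-b^2-\mathcal J\qquad(s=t).\tag{15}$$

### D.3 THE TAIL

As $x,R\to0$, the ratio $\Psi_R'(x)/\Pi'(x)$ tends to $2/\pi$. Choose $x_0$ so that this ratio lies in $[0,0.7]$ for $x,R\le x_0$. Choose $\tau_0$ so that $\rho\le x_0$ for $\tau\ge\tau_0$, and let

$$c=\max_{\tau\le\tau_0}\max(y,1/y).$$

In particular, $a_*/c\le a\le ca_*$. We claim that $1/c\le y\le c$ everywhere.

Suppose $y>c$ somewhere. For small $\epsilon$, the function $y-\epsilon\tau$ attains its maximum at a point with $b=y>c$, and thus with $\tau>\tau_0$. There $y_t\ge\epsilon$ and

$$b\big(\Pi(R)-\Pi(\tilde\rho)\big)=(\tilde y-b)\Pi(\tilde\rho)\le\epsilon(s-\tilde s)\Pi(\rho).$$

Hence $b\Psi_R(\tilde\rho)\ge-0.7\epsilon(s-\tilde s)\Pi(\rho)$. We also have $a(t)\le ba_*$ and $b\tilde a\ge a_*$. So (12), (13) and (14) give

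$$y_t\le0.7\epsilon\,\mathcal I[s-\tilde s]\le0.7\epsilon/0.71<\epsilon,$$

a contradiction. If $y<1/c$ somewhere, minimize $y+\epsilon\tau$ instead. Then $a(t)\ge ba_*$, $b\tilde a\le a_*$ and $b\Psi_R(\tilde\rho)\le0.7\epsilon(s-\tilde s)\Pi(\rho)$. These give $y_t>-\epsilon$, again a contradiction.

### D.4 RIGIDITY

Suppose $c>1$, and take a point where $b=y$ equals $c$ or $1/c$.

If $b=c$, then $\tilde\rho\ge R$ and $b\tilde a\ge a_*$, so $\mathcal J\ge0$ by Lemma C.1. If the point is off the diagonal, then $y_t\ge0$, and (13) and (14) force $a(t)=ca_*$. So we may take the point on the diagonal. There $a'\ge0$, whereas (15) gives $a'\le1-c^2<0$.

If $b=1/c$, all these signs reverse. We reach a diagonal point with $a'\le0$, whereas (15) gives $a'\ge1-c^{-2}>0$.

Thus $c=1$, which means $a=a_*$ and $\rho_t=-X(\rho)$. Since $0<\rho<1$ off the diagonal, $\rho=\rho_*(t-s)$. The statement about flows on $[0,\infty)$ follows from Proposition 4.1 and compactness. ∎

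## E PROOF OF THEOREM 4.3

Let $p=2\bar m/\pi=1/\sqrt3$, so that $p>\Pi'(0)$. Fix $L$ with $\rho_*(L)<0.1$ and $\Pi(\rho_*(L))<p\rho_*(L)$. Call a time $t$ **good** if:

1. $0.84\le a(t)\le\bar a$;
2. $P\le\bar mf(\rho)$ for $t-L\le s\le t$, and $P\le p\rho$ at $s=t-L$;
3. $\rho\le0.1$ for $s\le t-L$.

The stationary flow satisfies these conditions strictly. We will use repeatedly that $f'\le0.64<0.84^2$ on $[0,0.1]$.

**Step 1: an ancient flow that is good at all times is stationary.** Let $V=P-p\rho$. For $\tau\ge L$, differentiation gives

$$V_t+a(t)V=\mathcal I\big[\tilde f'\tilde V-(a(t)-p)(\tilde\rho\tilde f'-\tilde f)\big]\le\mathcal I[\tilde f'\tilde V].$$

Since $V\le0$ at $\tau=L$, the number $M=\sup_{\tau\ge L}V_+$ satisfies $M\le0.64M/0.84^2$. So $M=0$, and $P\le p\rho\le\bar mf$ for $\tau\ge L$. Thus (6) holds and Theorem 4.2 applies.

**Step 2: there are $\varepsilon_0,t_*$ such that every $t\ge t_*$ is good.** Otherwise, for each $j$ there is a flow with defect at most $1/j$ and a bad time larger than $j$. Pass to a subsequence converging to an exact flow. This limit flow has $\rho$ increasing in $s\le t$, and it converges to the stationary flow.

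Choose $t_0\ge L$ after which the limit flow satisfies conditions 1–3 strictly, and let $w(s)=0.1\,e^{\min(s-t_0,0)}$. By monotonicity, $\rho(t,t_0)\to0$ as $t\to\infty$. So there is $t_1\ge t_0+L$ after which the limit flow also satisfies $\rho(t,s)<w(s)$ for all $s\le t-L$.

Let $t_j$ be the first time after $t_1$ at which one of these strict inequalities fails for the $j$th flow. Then $t_j$ is finite and $t_j\to\infty$. By Step 1, the flows shifted by $t_j$ converge to the stationary flow on $(-\infty,0]$. For large $j$, the failure must therefore be $\rho(t_j,s)=w(s)$ for some $s<t_j-L$. At that point $\rho_t\ge0$.

On the other hand, $w'+aw\ge0.84w$ almost everywhere on $[0,t_j]$. So for large $j$,

$$P\le\mathcal I[0.64\tilde w+1/j]\le\frac{0.65}{0.84}\,w(s)<a(t_j)w(s).$$

This says that $\rho_t<0$, a contradiction.

**Step 3: conclusion.** Step 2 proves (i). The convergence in (ii) follows from compactness and Step 1, applied with final time $t_j+M$ for each fixed $M$.

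On $[t_j-\tau_j,t_j]$, the oscillations of $\Gamma$, $a$ and $u$ tend to zero. So the oscillation of $\dot u$ does too, and $\|\dot u\|\to v_*$ by (7). Hence $\|u_{t_j}-u_{t_j-\tau_j}\|/\tau_j\to v_*$, which is the last assertion. ∎

## F PROOF OF THEOREM 4.4

Choose $q_\phi$ with $\varepsilon_\phi(\sqrt{q_\phi})\le\varepsilon_0$. Since $r$ increases, the defect is at most $\varepsilon_0$. Since $a\ge1/3$ for $t\ge1$, we have $r\to\infty$, so the defect tends to zero as $t,s\to\infty$. Theorem 4.3 therefore applies.

**(i)** We have $dr/dT=\sigma_wa\to\sigma_wa_*$. Hence

$$r\sim a_*\sigma_wT,\qquad t\sim\frac{\log T}{a_*},\qquad t(\lambda T)-t(T)\to\frac{\log\lambda}{a_*}.$$

The claim follows from the convergence of $\rho$.

**(ii)** Lemma A.1(a) gives $\Sigma_T(1)\to\sigma_v^2$. By oddness, we may assume $0<c<1$. The correlation $\rho^c(t,s)=C_c/(r(t)r(s))$ solves (4) with the first term multiplied by $c$ and with $\Phi$ replaced by $F(\rho^c)$. Convexity gives $F(cx)\le cF(x)$, so Picard iteration yields $0<\rho^c\le c\rho$.

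Let $\mathcal G$ be convolution with $e^{-a_*|\tau|}/(2a_*)$, and let $\chi(\tau)=\limsup_{t\to\infty}\rho^c(t+\tau,t)$. Fatou's lemma gives $\chi\le\mathcal Gf(\chi)$. The sequence $\chi_0=c\rho_*$, $\chi_{j+1}=\mathcal Gf(\chi_j)$ decreases and dominates $\chi$.

Its limit $\chi_\infty$ vanishes at infinity and solves $\chi_\infty''=a_*^2\chi_\infty-f(\chi_\infty)$. Conservation of energy gives $|\chi_\infty'|=X(\chi_\infty)$. The maximum of $\chi_\infty$ is thus a zero of $X$ in $[0,c]$, and so it is $0$.

By Theorem 4.3(i), it follows that $\ell=\limsup_{t,s\to\infty}\rho^c(t,s)$ is at most $0.1$. Fatou's lemma gives $\ell\le f(\ell)/a_*^2$, so $\ell=0$.

Now $H=C_c/q$ solves

$$H=c+\int_0^t\!\!\int_0^s\beta H,\qquad\beta=F(\rho^c)/\rho^c\in[0,1].$$

By Lemma A.1(b), $\beta\to2/\pi$ as $t,s\to\infty$. If $\beta$ is replaced by a product $b(t)b(s)$, the diagonal value of the solution is $cI_0(2\int_0^tb)$, where $I_0$ is the modified Bessel function.

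For an upper bound, take $b=2$ up to a large fixed time and $b=\sqrt{2/\pi}+\epsilon$ afterwards. For a lower bound, take $b=0$ and then $b=\sqrt{2/\pi}-\epsilon$. Comparison gives $\log H(t,t)\sim2\sqrt{2/\pi}\,t$. Therefore

$$\rho^c(t,t)=\exp\Big(\big(2\sqrt{2/\pi}-2a_*+o(1)\big)t\Big)=T^{-\gamma+o(1)},$$

and $\Sigma_T(c)\sim\frac2\pi\sigma_v^2\rho^c(t,t)$.

**(iii)** The function $J=\partial_cH|_{c=1}$ solves $J=1+\int_0^t\int_0^sKJ$, with $K=F'(\rho)$. It increases in each variable. It is also positive semidefinite, by its Picard series and the Schur product theorem. Put $j(t)=J(t,t)$. Since $F(1)\le F'(1)\le Cr$, we have $\log\Sigma_T'(1)=\log j(t)+O(\log T)$.

Let $h=t^{-2}$. By Lemma A.1(b) and Theorem 4.3(ii), $K=(1+o(1))\,2/(\pi v_*\tau)$ at points of $[t,t+h]^2$ with lag $\tau\ge t/r(t)$. Since $\log r\sim a_*t$,

$$\frac{j(t+h)}{j(t)}\ge1+\iint_{[t,t+h]^2}K\ge1+(1-o(1))\frac{4a_*}{\pi v_*}\,th.$$

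Iterating gives $\log j(t)\ge(1-o(1))\,2a_*t^2/(\pi v_*)$. It also gives $j(s)\le Ce^{-2(t-s)}j(t)$ for $s\le t$.

For the upper bound, Cauchy–Schwarz gives

$$\frac{j'(t)}{j(t)}\le2\int_0^tK(t,s)\sqrt{j(s)/j(t)}\,ds.$$

Fix a small $\delta>0$. Lags below $1/r$ contribute $O(1)$, because $K\le Cr$. Lags above $\delta$ contribute $O_\delta(1)$, because Theorem 4.3 bounds $K\le f'(\rho)$ there. For the remaining lags and large $t$, we have $K\le(1+\epsilon)\,2/(\pi v_*\tau)$, where $\epsilon\to0$ as $\delta\to0$. Hence $j'/j\le(1+o(1))\,4a_*t/(\pi v_*)$.

We conclude that $\log j\sim2\log^2T/(\pi a_*v_*)$, which is the stated constant. ∎

## G PROOF OF THEOREM 4.6

### G.1 A LINEAR LIOUVILLE THEOREM

In this subsection, $\mathcal I$ and all coefficients refer to the stationary flow.

**Lemma G.1.** *Let $N,D$ be bounded and continuous on $\{s\le t\}\subset\mathbb R^2$, and put $A(t)=N(t,t)$. Suppose*

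$$D_t+a_*D=N-A(t)\rho,\qquad D(t,t)=0,\qquad N=\mathcal I[\tilde f'\tilde D-\tilde A\tilde\Pi].\tag{16}$$

*Then $N=D=0$.*

*Proof.* Near the diagonal, $f'$ and $\Pi'$ are $O(1/\tau)$, and $f''X=O(1/\tau^2)$. The first equation gives $D=O(\tau)$, so $N$ is Lipschitz in $s$. This improves the bounds to $D_t=O(\tau)$ and $D=O(\tau^2)$. We may therefore differentiate the integral in $t$. It follows that $N$ is $C^1$ up to the diagonal, and that $N$ and $D$ are Lipschitz. Also $V:=N-\Pi'D$ equals $A(t)+O(\tau)$, uniformly in $t$.

Set

$$\omega=\frac{f''X+(a_*-\nu)f'}{\Pi'}>0,\qquad Q=\mathcal I[\tilde\rho\tilde f'].$$

By (13), $Q<\rho\Pi'$ off the diagonal. The $s$-derivatives of $\rho,\Pi,S,X$ are $X,\ S,\ \nu S,\ a_*X-S$, respectively. Differentiating $(\nu+a_*)S=f'X$ and $S=X\Pi'$ gives

$$\nu_s=\omega-f',\qquad\partial_s\Pi'=\Pi'(\nu-a_*+\Pi').$$

The following two identities are then checked by applying $\partial_s+a_*$ to both sides, which are bounded as $s\to-\infty$:

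$$N_t+\nu N=\mathcal I[\tilde\omega\tilde V-\tilde d\tilde A]-QA(t),\qquad\mathcal I[\tilde\omega\tilde\Pi+a_*\tilde d]=a_*Q+\nu\Pi-2S.\tag{17}$$

For a constant $c$, they show that $Y=V-c\Pi$ satisfies

$$Y_t+(\nu+\Pi')Y=\mathcal I\big[\tilde\omega\tilde Y-\tilde d\,(\tilde A+ca_*)\big]+(\rho\Pi'-Q)\big(A(t)-ca_*\big).\tag{18}$$

As $\tau\to\infty$, we have $\omega\to2/\pi$ and $\nu+\Pi'\to a_*$. Choose $\tau_0$ beyond which $\omega\le0.64$ and $\nu+\Pi'\ge0.84$. Let $c=\sup_{\tau\le\tau_0}|V|/\Pi$, so that $|A|\le ca_*$. Then (18) gives $\sup Y_+\le(0.64/0.84^2)\sup Y_+$, so $Y\le0$ everywhere. The same holds with $-V$ in place of $V$.

After possibly changing sign and taking a limit of translates, $Y$ vanishes at some point $(t,s)$. This forces $A(t)=ca_*$: directly if $s=t$, and by (18) if $s<t$. Then (17) gives $N_t+\nu N\le c(\nu\Pi-2S)$ at this time, for every $s<t$.

Letting $s\uparrow t$ yields $N_t\le-2cv_*^2$, while (16) gives $N_s=-2ca_*^2$. Since $A$ is maximal at $t$, we obtain $0=A'(t)\le-2c$. Thus $c=0$ and $V=A=0$ for the original solution. Finally (17) gives $N=0$, and (16) gives $D=0$. ∎

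### G.2 CONVERGENCE AT FIXED GAIN

By (5),

$$\frac1{\varrho(t)}=\frac{E(0,t)}{\sqrt q}+\int_0^tE(s,t)\,ds.\tag{19}$$

For $g=\infty$ the flow is exact. Theorem 4.2 and (19) give $\varrho\to a_*$, and the claim follows.

Let $g<\infty$. As long as the defect is at most $0.03$, (19) gives $1/\varrho\le q^{-1/2}+4$. A continuity argument then shows that, for large $g$, the defect never exceeds $\varepsilon_\phi(g/(q^{-1/2}+5))\le\varepsilon_0$.

Call any locally uniform limit of shifts by times tending to infinity a *limit flow*. Such limits exist along subsequences, since $\rho$ and $\varrho$ are Lipschitz. They are defined on $\mathbb R$ and satisfy $\Phi=F_{g\varrho(t),g\varrho(s)}(\rho)$ and $0.84\le a,\varrho\le\bar a$.

Put $K=F'(\rho)$. By Theorem 4.3 and Lemma A.1(b), the following hold as $g\to\infty$, uniformly over limit flows and over time:

- $a\to a_*$, and $\rho\to\rho_*$ at bounded lags;
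- $K\to f'(\rho_*)$ at lags in compact subsets of $(0,\infty)$;
- $K\le C/\min(\tau,1)$ everywhere, and $K\le0.64$ for $\tau\ge L$.

**For large $g$, every limit flow is invariant under time translation.** Let $D=(\partial_t+\partial_s)\rho$, $N=(\partial_t+\partial_s)P$ and $A=a'=N(t,t)$. These are bounded for each fixed $g$, and they satisfy

$$D_t+a(t)D=N-A(t)\rho,\qquad D(t,t)=0,\qquad N=\mathcal I[\tilde K\tilde D-\tilde A\tilde P+\tilde e].\tag{20}$$

Here $e$ comes from differentiating $\varrho$ inside $F$. The function $B=(\log\varrho)'$ solves $B'=A-\varrho B$, so $|B|\le\sup|A|/0.84$. Lemma A.1(a) then gives $|e|\le o(1)\sup|A|$ as $g\to\infty$.

Let $n_0=\sup_{\tau\le L}|N|$ and $n_1=\sup_{\tau\ge L}|N|$. By (20),

$$n_1\le Cn_0+0.64\,n_1/0.84^2.$$

Hence $|N|\le Cn_0$ and $|D|\le Cn_0\min(\tau,1)$, with $C$ independent of $g$.

Suppose $n_0>0$ for a sequence of limit flows with $g\to\infty$. Divide $N$ and $D$ by $n_0$, and translate so that $|N(0,s)|\ge1/2$ for some $s\in[-L,0]$. The product $KD$ is uniformly bounded. So $N$ is uniformly Lipschitz in $s$, and $D$ is uniformly Lipschitz in both variables.

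Along a subsequence, $D$ converges locally uniformly and $A$ converges weak-$*$. The integral formula in (20) then makes $N$, and hence $A$, converge locally uniformly. The limit is a nonzero bounded solution of (16), contradicting Lemma G.1. So for large $g$ we have $n_0=0$, and thus $A=B=D=0$.

**For large $g$, the limit flow is unique.** In a limit flow, $a=\varrho$ is now constant. The correlation is an even function of the lag and satisfies

$$\rho''=\varrho^2\rho-F_{g\varrho,g\varrho}(\rho),\qquad\rho(0)=1,\qquad\rho'(0)=0.\tag{21}$$

The number $\ell=\limsup_{\tau\to\infty}\rho$ is at most $0.1$. By (4) it satisfies $\ell\le0.64\,\ell/0.84^2$, so $\ell=0$. Conservation of energy then gives

$$\varrho^2=2\int_0^1F_{g\varrho,g\varrho}(x)\,dx.$$

By Lemma A.1(a), the $\varrho$-derivative of the right side tends to zero uniformly on $[0.84,\bar a]$ as $g\to\infty$. So for large $g$ this equation has only one root $\varrho_g$ in that interval, and (21) determines $\rho$.

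All shifts therefore converge to the same limit. Undoing the time change (5) gives $\Delta(T+\tau,T)\to\varrho_g^2\,\rho(\tau/\varrho_g)=:\Delta_g(\tau)$, which has the stated properties. ∎
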